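# Offline Reinforcement Learning for Human-Machine Interaction without the Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a human and a machine take turns, unrecorded private information confounds their logged moves. Fu et al. (2022a) proposed using the previous move as an instrument, although it affects the outcome directly and interacts with the current move. We determine when such an instrument works and at what statistical cost. Their estimating equations turn out to be linearly dependent, and we recover the missing information from the shape of the outcome distribution. Suppose that the instrument shifts the outcome by an arbitrary function of both moves, and that private information perturbs the behavior policy in $k$ known directions. A valid instrument would need $k+1$ levels. For almost every design, we prove that an invalid one needs exactly $2k+2$, and that the minimax rate is $n^{-1/6}$ from $3k+1$ levels on. The second threshold is also sharp. For binary games with common noise, we characterize which sets of admissible behavior policies yield identification. Finally, for $H$-stage games with $d$-dimensional states and smoothness $\alpha\ge d/6$, we give a pessimistic algorithm with regret $O(H^2(\log n/n)^{\alpha/(6\alpha+d)})$ under partial coverage, and prove that the exponent of $n$ is optimal.

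## 1. Introduction

Chatbots, recommender systems and trading tools are trained on records of their exchanges with people. Each move in such a record may depend on information that was never logged and that also affects the outcome. An instrumental variable (IV) is the classical remedy for the resulting bias, but a log rarely contains one.

Fu et al. (2022a) observed that a turn-based interaction supplies a candidate. The other player's previous move influences the current move, and it is made before the current private information arrives. However, it violates the exclusion restriction: a customer's satisfaction depends on the question, on the answer, and on how well they fit. Their work raises the question of whether an instrument can remove confounding when both its direct effect and its interaction with the treatment are unknown.

### 1.1. Brief Problem Statement and Challenges

We study the cooperative game between Alice, a human, and Bob, a machine. Given $n$ logged plays, we seek a policy pair with nearly maximal total reward. There are three challenges.

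1. Unknown direct and interaction effects absorb all the information in conditional means. In particular, the equations of Fu et al. (2022a) never have a unique solution (Proposition 1).
2. Weak confounding changes the outcome law almost exactly as a direct effect does, so estimation is singular.
3. The logs may cover only part of the state and action spaces.

### 1.2. Main Results and Contributions

We let the previous move shift the outcome by an unknown function of the state and both moves. The private information may have any dimension and distribution, and may modify the effect of the current move arbitrarily. It perturbs the behavior policy in $k$ known directions. The case $k=1$ contains the no-interaction condition of Wang and Tchetgen Tchetgen (2018).

**Main Contributions.** First, we find how many instrument levels $N$ are needed for a single move (Theorems 1 and 2). For almost every design, the answer is as follows.

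| Levels | Identified? | Minimax error for bounded outcomes |
|---|---|---|
| $N\le 2k+1$ | no | at least of order $1/\log n$ |
| $2k+2\le N\le 3k$ | yes | polynomial, but slower than $n^{-1/6}$ on an open set of designs |
| $N\ge 3k+1$ | yes | of order $n^{-1/6}$ |

Second, we settle the binary game with common additive noise. The effects are identified exactly when private information moves the behavior policy along a nondegenerate line (Corollary 1). They then have a closed form in third central moments.

Third, we show that the minimax regret in the multi-stage game is $n^{-\alpha/(6\alpha+d)}$, up to a logarithmic factor and the dependence on the horizon (Theorems 3 and 4).

**Related Work.** The closest work is Fu et al. (2022a), whose arXiv version we use. It builds on identification through heteroscedasticity (Lewbel 2012, Tchetgen Tchetgen et al. 2021, Sun et al. 2019), where treatment and instrument do not interact in the outcome model. Kang et al. (2024) survey invalid instruments. Liu et al. (2026) and Tian and Zhi (2026) relax exclusion under other first-stage restrictions. In reinforcement learning, Liao et al. (2021) and Fu et al. (2022b) use valid instruments.

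Higher moments are an established source of identification (Saengkyongam et al. 2022, Lewbel et al. 2024). For additive noise and discrete regressors, Loh (2019) shows that an independent instrument yields a finite identified set. That set is a singleton for generic noise laws, but not for all. Our identification holds for every noise law, and our rates are uniform. Tail behavior can also identify selection models without instruments (D'Haultfœuille and Maurel 2013), but we do not use tails.

The rate $n^{-1/6}$ is known in parametric selection models with singular information (Lee and Chesher 1986, Rotnitzky et al. 2000). We show that it is attainable with unknown noise laws. We also borrow moment matching from mixture estimation (Heinrich and Kahn 2018), regression on corrected pseudo-outcomes (Kennedy 2023), and pessimism (Jin et al. 2021).

Section 2 describes the game, and Section 3 studies identification. Sections 4 and 5 treat one move and the full game. The longer proofs are in the appendices.

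**Notations.** We write $[T]=\{1,\dots,T\}$. Products and powers of vectors are taken entrywise. Positive constants $C,c_0$ may change between occurrences and never depend on $n$ or $H$.

## 2. Problem Formulation

The game has $T=2H$ steps. Alice moves at odd steps and Bob at even steps, each from a finite set of at least two actions. Let $A_t$ be the move at step $t$, let $A_0$ be Bob's opening move, and put $Z_t=(A_t,A_{t-1})$. The state $S_t\in[0,1]^d$ contains everything that is logged, including Alice's private information. The pair $(S_1,A_0)$ has a fixed law.

The unrecorded variable $V_t$ contains Bob's private information and all outcome noise. As in Fu et al. (2022a), it is memoryless: given $S_t$, it is independent of the past, including $A_{t-1}$. The reward and the next state are
$$
Y_t=(R_t,S_{t+1})=\mu_t(S_t,A_t,A_{t-1})+\epsilon_t(S_t,A_t,V_t),\qquad \mathbb E[\epsilon_t(s,a,V_t)\mid S_t=s]=0. \tag{1}
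$$
Both functions are unknown, and their sum takes values in $[0,1]^{1+d}$. The exclusion restriction would require $\mu_t$ not to depend on $A_{t-1}$. We say that the noise is *common* if the mover has two actions and $\epsilon_t$ is known not to depend on $a$.

### 2.1. Value Functions

A policy pair $\pi$ chooses each move from the logged history. Both players may use the whole logged state. We define
$$
J(\pi)=\mathbb E_\pi\sum_{t=1}^T R_t,\qquad \mathsf{Gap}(\pi)=\sup_{\pi'}J(\pi')-J(\pi).
$$

### 2.2. Data Collection Process

We observe $n$ independent trajectories, with the $V_t$ removed. Given the past and $(S_t,A_{t-1},V_t)=(s,b,v)$, the logged move equals $a$ with probability
$$
p_t(a\mid s,b)+\phi(b)^\top\gamma_t(s,a,v),\qquad \mathbb E[\gamma_t(s,a,V_t)\mid S_t=s]=0. \tag{2}
$$
The features $\phi(b)\in\mathbb R^k$ are known. The function $p_t$ and the bounded function $\gamma_t$ are unknown.

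With binary actions, common noise and $\phi\equiv1$, the model satisfies the orthogonality conditions of Fu et al. (2022a). It goes beyond them in that (1) constrains distributions as well as means. The next section shows that some addition is necessary.

## 3. Identification Results under Invalid Instruments

Fix a step and a state, and drop them from the notation. Write $Z=(A,B)$ for the current and previous moves. Let $Y$ be real valued, possibly unbounded, and let the noise have a finite third moment. The *design* consists of $\phi$ and the law of $Z$, which we take to have full support.

For binary actions, Fu et al. (2022a) obtain the two main effects and the interaction, $(\vartheta_a,\vartheta_z,\vartheta_{az})$, from three linear equations, provided the solution is unique. The third equation in their Theorem 1 repeats the second, and the intended one appears in their Appendix B.1. Put $\bar A=A-\mathbb E[A\mid B]$, $\bar B=B-\mathbb EB$ and $Y^\circ=Y-\vartheta_aA-\vartheta_{az}AB$. The first and third equations are then
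$$
\mathbb E[\bar B\bar AY^\circ]=0,\qquad \operatorname{Cov}(B\bar B,\bar AY^\circ)=0.
$$

**Proposition 1.** *This system never has a unique solution. Moreover, Assumption 2 of Fu et al. (2022a) does not identify the effects.*

*Proof.* Since $B\bar B=(1-\mathbb EB)B$, the third equation is a multiple of the first.

Next, let $V$ be a random sign independent of $B$, let $\mathbb P(A=1\mid B,V)=(2+2B+V)/8$, and let $Y=V$. Their assumption holds and all effects vanish. The same observed law arises from an unconfounded model, which also satisfies their assumption. In that model, $\vartheta_a=\mathbb E[Y\mid Z=(1,0)]-\mathbb E[Y\mid Z=(0,0)]=2/3$. ∎

For the game, their Assumption 1(e)–(f) also fixes the mean outcome under the action pair $(0,0)$ at zero. We assume no such known value.

To use more than conditional means, fix an action $a$. Its *block* $\mathcal Z_a$ consists of the pairs $z=(a,b)$, to which we attach the *nodes*
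$$
x_z=\phi(b)/p(a\mid b)\in\mathbb R^k.
$$
Under common noise, the block also contains the pairs $(a',b)$ with $a'\ne a$, with nodes $-\phi(b)/p(a'\mid b)$. Let $N=|\mathcal Z_a|$. Without common noise, $N$ is the number of instrument levels, and every configuration of nodes arises from some design.

Let $\nu$ be the law of $\epsilon(a,V)$, and define the vector of signed measures
$$
\psi(E)=\mathbb E[\gamma(a,V)\mathbf 1\{\epsilon(a,V)\in E\}].
$$
By Bayes' rule, the law of $V$ given $Z=z$ has density $1+x_z^\top\gamma(a,V)$ relative to its marginal law. Therefore
$$
\text{Law}(Y-\mu_z\mid Z=z)=\nu+x_z^\top\psi,\qquad z\in\mathcal Z_a. \tag{3}
$$
In particular, with $c=\int y\,\psi(dy)$,
$$
\mathbb E[Y\mid Z=z]=\mu_z+c^\top x_z. \tag{4}
$$

Under exclusion, $\mu_{(a,b)}$ is constant in $b$, so $k+1$ affinely independent nodes suffice to solve (4). Without exclusion, (4) says nothing about $c$. We call $\mu$ *identified* if any two models with the given design and the same observed law have the same $(\mu_z)_{z\in\mathcal Z_a}$.

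**Theorem 1.** *For Lebesgue-almost every configuration of $N$ nodes in $\mathbb R^k$, $\mu$ is identified if and only if $N\ge2k+2$. In that case $\nu$ is identified too. For $k=1$, this holds for every configuration with a nonzero node, with $N$ counting distinct nodes.*

The exceptional set depends only on the observable design. Nothing generic is assumed about the private information.

Identification becomes explicit in terms of the conditional third central moments $\kappa_z$ of $Y$. By (3),
$$
\kappa_z=m_3(x_z)-3(c^\top x_z)\,m_2(x_z)+2(c^\top x_z)^3, \tag{5}
$$
where $m_j(x)=\int y^j(\nu+x^\top\psi)(dy)$ is affine in $x$. Thus $\kappa_z$ is a cubic polynomial in the node, and its leading part determines $c$. For $k=1$ and four distinct nodes, interpolation gives
$$
c=\Bigg(\frac12\sum_z\frac{\kappa_z}{\prod_{z'\ne z}(x_z-x_{z'})}\Bigg)^{1/3},\qquad \mu_z=\mathbb E[Y\mid Z=z]-cx_z. \tag{6}
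$$
Because cumulants add, (6) remains valid if each action pair also has its own independent symmetric random effect.

In the binary game with common noise and $\phi\equiv1$, the four nodes are distinct exactly when $p(1\mid0)\ne p(1\mid1)$. Ordinary relevance therefore identifies both main effects and their interaction. The next result shows how far the restriction on behavior can be changed.

**Corollary 1.** *Let both actions be binary and the noise common. Let $\mathcal G\subset(0,1)^2$ contain at least two points, and replace (2) by the condition*
$$
\big(\mathbb P(A=1\mid B=0,V),\ \mathbb P(A=1\mid B=1,V)\big)\in\mathcal G\quad\text{almost surely}.
$$
*The observed law determines $\mu$ throughout this class if and only if $\mathcal G$ lies on a line that is parallel to no side of the unit square and passes through none of its corners.*

## 4. Warm-up: Minimax Rates for a Single Move

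Fix a design, and let
$$
\mathcal R_n=\inf_{\hat\mu}\sup\ \mathbb E\max_{z\in\mathcal Z_a}|\hat\mu_z-\mu_z|.
$$
The supremum is over models with that design whose potential outcomes lie in $[-1,1]$. Constants may depend on the design.

**Theorem 2.** *For almost every configuration of nodes, the following hold.*

*(a) If $N\le2k+1$, then $\mathcal R_n\ge c_0/\log n$.*

*(b) If $N\ge2k+2$, then $\mathcal R_n\le Cn^{-\beta}$ for some $\beta=\beta(k)>0$.*

*(c) If $N\ge3k+1$, then $c_0n^{-1/6}\le\mathcal R_n\le Cn^{-1/6}$.*

*For $k=1$, these statements hold for every configuration with a nonzero node, with $N$ counting distinct nodes. Finally:*

*(d) If $2k+2\le N\le3k$, there is a nonempty open set of configurations on which*
$$
\mathcal R_n\ge c_0n^{-1/(4q+2)},\qquad q=\Big\lceil\frac{k}{N-2k-1}\Big\rceil\ge2.
$$

The source of the rate $n^{-1/6}$ is a reflection. Consider the outcomes
$$
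Y=\pm\vartheta\,(V-\mathbb E[V\mid Z])+\xi,
$$
where $\xi$ is smooth independent noise. Their causal effects differ by order $\vartheta$. Their conditional means and variances agree, so their observed laws differ only by order $\vartheta^3$. Additional instrument levels do not remove this ambiguity. Part (d) shows that with at most $3k$ levels, higher moments can agree as well.

## 5. Policy Learning Method for Multi-Stage Game

We return to the full game, where the design is unknown and varies with the state. Let $O_t$ collect the variables $\mathbf 1\{Z_t=z\}Y_{t,j}^i$ over all action pairs $z$, coordinates $j$ and powers $i=0,1,2,3$. Put $\theta_t(s)=\mathbb E[O_t\mid S_t=s]$, computed from (1), (2) and a fixed version of $\mathbb P(A_{t-1}=\cdot\mid S_t=s)$.

Fix $t$ and $a$. The probability $\rho_z$ of the pair $z$, its node $x_z$, the conditional mean $\bar y_z$ and the coordinatewise third central moment $\kappa_z$ are rational functions of $\theta$. Let $X(\theta)$ have one row for each $z\in\mathcal Z_a$, listing the monomials of degree at most three in $x_z$. For $\eta>0$, define
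$$
\Theta_\eta=\{\theta\text{ with entries in }[0,1]:\ \rho_z\ge\eta\text{ for all }z\in\mathcal Z_a,\ X^\top X\succeq\eta I\}.
$$
This requires $\binom{k+3}{3}$ nodes, which is four when $k=1$. In the binary game with common noise and $\phi\equiv1$, it amounts to overlap and relevance.

On $\Theta_\eta$, fit a cubic in $x_z$ to $\kappa_z$ by least squares. Let $\Phi(\theta)$ be half the coefficients of the pure cubes, and let $\lambda_z(\theta)$ be the weights that give the intercept. At the true $\theta$, (4) and (5) give
$$
\Phi=c^3,\qquad \mu_z=\bar y_z-cx_z,\qquad \sum_z\lambda_z=1,\qquad\sum_z\lambda_zx_z=0. \tag{7}
$$
Here $c$ is a $(1+d)\times k$ matrix, with one row per coordinate of $Y_t$, and its cube is entrywise.

### 5.1. Pessimistic Policy Learning Method

Given a smoothness level $\alpha$, put $\ell=\lceil\alpha\rceil-1$ and
$$
\delta_n=(\log n/n)^{\alpha/(6\alpha+d)},\qquad u_n=(\log n/n)^{\alpha/(2\alpha+d)}.
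$$
Partition the state space into coarse cubes with side of order $\delta_n^{1/\alpha}$, and subdivide these into fine cubes with side of order $u_n^{1/\alpha}$. Split the trajectories into folds $D_1,D_2$ of size $\lfloor n/3\rfloor$ and folds $D_{2+t}$, $t\in[T]$, of size $\lfloor n/(3T)\rfloor$.

Choose an integer $G=G(\ell,d)$ with the following property. When a cube is divided into $G^d$ equal subcubes, every polynomial of degree at most $2\ell$ oscillates on each subcube by at most half its supremum norm on the cube. Such a $G$ exists by equivalence of norms.

A fold of size $n'$ *fills* a cube $I$ of side $h$ at step $t$ if each of these subcubes contains at least $K=\lceil\eta n'(h/G)^d/2\rceil$ of its states $S_t$. Keep the first $K$ observations in each subcube, and let $\mathbb E_I$ be their average. For responses $U$ and $m\in\{1,3\}$, define the convex program
$$
\mathrm{Fit}_m(U)=\arg\min_{\deg g\le\ell}\ \mathbb E_I\Big[\frac{g(S_t)^{m+1}}{m+1}-Ug(S_t)\Big].
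$$
Thus $\mathrm{Fit}_1$ is least squares, while $\mathrm{Fit}_3$ estimates the cube root of a regression function directly. Estimating $c^3$ at the usual rate and then taking a cube root would give only the exponent $\alpha/(6\alpha+3d)$.

**Estimation of $\theta_t$.** On each fine cube filled by $D_1$, let $\hat\theta=\mathrm{Fit}_1(O_t)$, clipped to $[0,1]$. A coarse cube is *trusted* for $(t,a)$ if $D_1$ fills all its fine cubes, $D_2$ and $D_{2+t}$ fill it, and $\hat\theta\in\Theta_{\eta/2}$ throughout it.

**Estimation of $\mu_t$.** On each trusted cube, use $D_2$ to compute, entrywise,
$$
\hat c=\mathrm{Fit}_3\big(\Phi(\hat\theta)+\nabla\Phi(\hat\theta)^\top(O_t-\hat\theta)\big),\qquad \hat\mu_z=\bar y_z(\hat\theta)-\hat c\,x_z(\hat\theta).
$$
Functions inside a response are evaluated at $S_t$.

**Estimation of $Q_t$.** Set $\hat Q_{T+1}=0$ and proceed backward. Define
$$
F_{t,a}(y)=r+\max_{a'}\hat Q_{t+1}(s',a',a),
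$$
where $(r,s')$ is the projection of $y$ onto $[0,1]^{1+d}$. On each trusted cube, use $D_{2+t}$ to compute
$$
\hat Q_t(\cdot,a,b)=\mathrm{Fit}_1\Big(\sum_{z\in\mathcal Z_a}\mathbf 1\{Z_t=z\}\frac{\lambda_z(\hat\theta)}{\rho_z(\hat\theta)}\,F_{t,a}\big(Y_t-\hat\mu_z+\hat\mu_{(a,b)}\big)\Big), \tag{8}
$$
clipped to $[0,T-t+1]$. On other cubes, use the pessimistic value zero. The output $\hat\pi$ is greedy with respect to $\hat Q$.

### 5.2. Theoretical Results

For $L\ge1$, let $\mathcal H$ consist of the functions whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$.

**Assumption 1 (Smoothness).** For every step $t$, the following hold.

(a) Every coordinate of $\theta_t$ belongs to $\mathcal H$.

(b) For all $a,b$ and all measurable $F$ with values in $[0,1]$, the function $s\mapsto\mathbb E[F(\mu_t(s,a,b)+\epsilon_t(s,a,V_t))\mid S_t=s]$ belongs to $\mathcal H$.

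(c) Shifting the conditional law of $S_{t+1}$ given $(S_t,Z_t)$ by a vector $u$ changes it by at most $L\|u\|_1$ in total variation.

Call $(s,a)$ *covered* at step $t$ if two conditions hold on the set of states within $\ell_\infty$-distance $\eta$ of $s$. First, $\theta_t\in\Theta_\eta$ for the block of $a$. Second, the logged law of $S_t$ dominates $\eta$ times Lebesgue measure.

**Theorem 3.** *Suppose that Assumption 1 holds, $\alpha\ge d/6$ and $n\ge3T$. With probability at least $1-1/n$, simultaneously for all policy pairs $\pi$,*
$$
J(\pi)-J(\hat\pi)\le CH^2\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{6\alpha+d}}+2H\,\mathbb P_\pi\big((S_t,A_t)\text{ is not covered for some }t\big).
$$
*The constant depends only on $\alpha,d,L,\eta,\phi$ and the action sets.*

If one optimal policy stays in the covered set, the first term therefore bounds $\mathsf{Gap}(\hat\pi)$. Its exponent cannot be improved.

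**Theorem 4.** *Fix any $\alpha>0$, any action sets, and any $\phi$ with positive first coordinate. Fix a positive, state-independent $p(a\mid b)$ for each player. For every learning algorithm, there is a game with these $\phi$ and $p$, uniformly distributed states and opening move, and satisfying Assumption 1, on which*
$$
\mathbb E\,\mathsf{Gap}(\hat\pi)\ge c_0Hn^{-\alpha/(6\alpha+d)}.
$$
*The noise in this game does not depend on the action.*

Whenever $X$ has full column rank, these games are fully covered for a fixed $\eta>0$. Binary actions with common noise, $\phi\equiv1$, $p(1\mid0)=1/4$ and $p(1\mid1)=1/2$ give an example.

## 6. Conclusion

The other player's move can remove confounding even when its additive direct effect and its interaction with the current move are unrestricted. Giving up exclusion doubles the number of instrument levels needed. With enough levels, it changes the parametric rate from $n^{-1/2}$ to $n^{-1/6}$, and the nonparametric exponent from $\alpha/(2\alpha+d)$ to $\alpha/(6\alpha+d)$.

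Three questions remain open: whether the exponent in Theorem 2(d) is attained, the optimal rate for $\alpha<d/6$, and the correct dependence on the horizon between $H$ and $H^2$.

## Appendix A. Proof of Identification Results

Let $W$ be the matrix with rows $w_z=(1,x_z^\top)$, and let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. A vector written before $W$ multiplies its rows.

### A.1. Proof of Sufficiency in Theorem 1

For $k=1$, use (6). In general, keep $2k+2$ nodes. We claim that, for almost every configuration and every nonzero vector of the form $\Delta_z=v^\top x_z$,
$$
\mathcal D_\Delta(\tau):=\det[\,W,\ e^{\tau\Delta}W\,]\not\equiv0. \tag{9}
$$

Consider a partition of the nodes into sets $I_+,I_0,I_-$, each of size at most $k+1$. Form the square matrix with rows $(0,w_z)$ on $I_+$, rows $(w_z,w_z)$ on $I_0$, and rows $(w_z,0)$ on $I_-$.

Its determinant is a nonzero polynomial in unrestricted rows $w_z$. To see this, list the three sets consecutively and give rows $j$ and $j+k+1$ the $j$th standard basis vector. These two rows lie in different sets. Up to sign, the determinant then factors into nonzero $2\times2$ determinants. By homogeneity in each row, the polynomial remains nonzero when every first coordinate is set to one.

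For almost every configuration, therefore, all these determinants are nonzero and any $k+1$ nodes are affinely independent. The latter property means that $\Delta$ takes each value at most $k$ times.

Let $\Delta^*$ be the $(k+1)$th largest entry of $\Delta$. Let $I_+,I_0,I_-$ index the entries above, equal to and below it. Each set has size at most $k+1$. In (9), multiply the last $k+1$ columns by $e^{-\tau\Delta^*}$, and divide each row in $I_+$ by $e^{\tau(\Delta_z-\Delta^*)}$. As $\tau\to+\infty$, the matrix converges to the nonsingular matrix above. This proves (9).

Now suppose two models have the same observed law, and mark the second with tildes. By (4),
$$
\Delta_z:=\mu_z-\tilde\mu_z=(\tilde c-c)^\top x_z.
$$
Let $\chi$ be the Fourier transform of $(\nu,\psi)$. By (3),
$$
e^{i\tau\Delta}W\chi(\tau)=W\tilde\chi(\tau).
$$
Since $\chi$ is continuous and $\chi(0)=\mathbf e_0$, we have $\mathcal D_\Delta(i\tau)=0$ for small real $\tau$. The determinant is entire, so it vanishes identically, and (9) forces $\Delta=0$. Finally, (3) determines $\nu$ because $W$ has full column rank. ∎

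### A.2. Proof of Necessity in Theorem 1

The $2k+1$ polynomials $1$, $x_j$ and $x_1x_j$, $j\in[k]$, are linearly independent. For almost every configuration with $N\le2k+1$, we can therefore add auxiliary nodes until their values form a basis of $\mathbb R^{2k+1}$. For $k=1$, any three distinct nodes will do. Let $\Delta_z$ be the first coordinate of $x_z$. We may assume that it is nonzero at some original node.

Put $g_z(\tau)=\int_0^{\Delta_z}e^{i\tau y}\,dy$, and consider the $(2k+1)\times(2k+2)$ matrix
$$
[\,g(\tau)W,\ -W\,].
$$
At $\tau=0$, it has full row rank and its kernel is spanned by $(\mathbf e_0,\mathbf e_1)$. Its signed maximal minors give a kernel vector $(\chi(\tau),\chi^\circ(\tau))$, which we scale so that $\chi(0)=\mathbf e_0$.

The entries of $\chi$ are real polynomials in the $g_z$. Hence $\chi$ is the Fourier transform of a vector $\sigma$ of compactly supported finite signed measures. Since $e^{i\tau\Delta}=1+i\tau g$,
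$$
e^{i\tau\Delta}W\chi=W(\chi+i\tau\chi^\circ).
$$
Applying a left inverse of $W$ shows that $\chi+i\tau\chi^\circ$ is also the transform of a compactly supported vector measure $\tilde\sigma$. Both $\sigma$ and $\tilde\sigma$ have total mass $\mathbf e_0$.

Convolve them with the Laplace density $\zeta(y)=e^{-|y|/\Lambda}/(2\Lambda)$, and call the results $(\nu,\psi)$ and $(\tilde\nu,\tilde\psi)$. We have
$$
|\zeta(y-u)/\zeta(y)-1|\le e^{|u|/\Lambda}-1.
$$
Thus both vectors, divided by $\zeta$, tend uniformly to $\mathbf e_0$ as $\Lambda\to\infty$. For large $\Lambda$, the functions $\nu,\tilde\nu$ are probability densities, and $\psi/\nu$ and $\tilde\psi/\tilde\nu$ are uniformly as small as we wish.

By construction, $\nu+x_z^\top\psi$ shifted by $\Delta_z$ equals $\tilde\nu+x_z^\top\tilde\psi$. The two means are affine functions of the node that agree at all nodes, so they agree at $x=0$. Hence $\nu$ and $\tilde\nu$ have the same mean, and we translate it to zero.

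To realize the first model, take $V=\epsilon(a,V)\sim\nu$ and $\gamma(a,V)=\psi(V)/\nu(V)$. Give one other action the perturbation $-\gamma(a,V)$, and leave the rest unperturbed. The probabilities (2) are positive for large $\Lambda$. Set $\mu=\Delta$ on the block, and set outcomes outside the block to zero. Realize the second model in the same way, with $\tilde\mu=0$. The observed laws agree and $\mu\ne\tilde\mu$. ∎

### A.3. Proof of Corollary 1

Suppose $\mathcal G$ lies on a line. Parametrize it as $p+\gamma\phi$, where $p$ is the mean behavior profile. Then (2) holds with $k=1$.

If $\phi(b)=0$ for some $b$, two nodes coincide. Otherwise, the line meets the four extended sides of the square at the parameters $-1/x_z$. Two of these coincide exactly when the line passes through a corner. Thus the stated condition means that the four nodes are distinct, and (6) proves sufficiency.

Suppose the condition fails. If $\mathcal G$ is collinear, let $p$ be the midpoint of two of its points and let $\phi$ be the direction of the line. If it is not collinear, let $p$ be the centroid of three noncollinear points and let $\phi=(1,0)$. In both cases there are at most three distinct nodes, and one is nonzero.

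Apply Section A.2, taking $\Lambda$ so large that the profiles of both models lie in the convex hull of the chosen points. Enlarge $V$ by a random choice among those points, with the required profile as its conditional mean. This preserves $\mu$ and the observed law, and puts the profile in $\mathcal G$. ∎

## Appendix B. Proofs for a Single Move

### B.1. Upper Bounds in Theorem 2

Let $M=\binom{2k+2}{k+1}$. Choose a model in the class whose first $M$ conditional moments are closest, up to $1/n$, to the empirical ones. Use zero for the moments of an empty cell. Mark this model with tildes, and let $\omega$ be the largest difference between its moments and the true ones. Then $\mathbb E\omega\le Cn^{-1/2}$.

Put $u_z=c^\top x_z$ and $\Delta=\tilde u-u$. By (4), $u$ and $\tilde u$ are bounded, and $|\mu_z-\tilde\mu_z|\le\omega+|\Delta_z|$. It remains to bound $\Delta$.

**Part (c).** Consider the condition that, for every unit vector $v\in\mathbb R^k$, the $2k+2$ functions
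$$
1,\quad x_j,\quad (v^\top x)x_j\quad(j\in[k]),\quad (v^\top x)^3 \tag{10}
$$
are linearly independent on the nodes. For $k=1$, this means that there are four distinct nodes.

If the condition fails, all nodes are zeros of a nonzero polynomial from a family parametrized by $v$ and a unit coefficient vector. This family has dimension $(k-1)+(2k+1)=3k$. The failing configurations therefore form a semialgebraic set of dimension at most $3k+N(k-1)$. For $N\ge3k+1$, this is less than $Nk$, so the condition holds almost everywhere.

Let $\mathcal L$ be the column space of $W$. The vectors of conditional variances and third central moments are
$$
\sigma^2=m_2-u^2,\qquad \kappa=m_3-3um_2+2u^3,\qquad m_2,m_3\in\mathcal L.
$$
Expanding gives
$$
\tilde\kappa-\kappa+\tfrac32(u+\tilde u)(\tilde\sigma^2-\sigma^2)
=\tfrac12\Delta^3+(\tilde m_3-m_3)-\tfrac32\Delta(m_2+\tilde m_2).
$$
The left side is $O(\omega)$, so $\operatorname{dist}(\Delta^3,\mathcal L+\Delta\mathcal L)\le C\omega$. By (10), homogeneity and compactness of the unit sphere, this distance is at least $c_0\|\Delta\|^3$. Jensen's inequality gives $\mathbb E\|\Delta\|\le Cn^{-1/6}$.

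**Part (b).** For $k=1$, this follows from (c). In general, keep $2k+2$ nodes satisfying (9). If $\Delta\ne0$, then $\mathcal D_\Delta$ is a nonzero sum of at most $M$ exponentials. One of its Taylor coefficients of order less than $M$ is therefore nonzero. These coefficients are homogeneous in the bounded vector $\Delta$, so by compactness the largest has modulus at least $c_0\|\Delta\|^M$.

Let $\chi$ now be the moment generating function of $(\nu,\psi)$. Comparing central moments shows that the first $M$ coefficients of $e^{\tau\Delta}W\chi-W\tilde\chi$ are $O(\omega)$. By Cramer's rule, the same holds for $\mathcal D_\Delta\chi_0$. Since $\chi_0(0)=1$ and its coefficients are bounded, it also holds for $\mathcal D_\Delta$. Thus $\|\Delta\|^M\le C\omega$. The retained nodes span $\mathbb R^k$, so this bound extends to all nodes, and $\beta=1/(2M)$ works. ∎

### B.2. Two Supporting Lemmas

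**Lemma 1.** *Let $\xi$ have density proportional to $(1-y^2)_+^r$, where $r\ge4q+2$ is an integer. Let $U$ be bounded and independent of $\xi$, with vanishing odd moments of order less than $2q+1$. The squared Hellinger distance between $\xi+\vartheta U$ and $\xi-\vartheta U$ is at most $C|\vartheta|^{4q+2}$.*

*Proof.* Put $m=2q+1$ and $\varrho=1-|y|$. Where $\varrho\ge2|\vartheta|\|U\|_\infty$, both densities are at least $c_0\varrho^r$. By Taylor's theorem, they differ there by at most $C|\vartheta|^m\varrho^{r-m}$. This region contributes at most $C|\vartheta|^{2m}$. The remaining region has probability at most $C|\vartheta|^{r+1}$ under both laws. ∎

**Lemma 2.** *Suppose $v^\top x_z\ne0$ for some node. Let $\chi(\tau,x)=1-\tau v^\top x+O(\tau^2)$ be a polynomial that is affine in $x$. If, at every node, the odd Taylor coefficients of $e^{\tau v^\top x}\chi(\tau,x)$ of order less than $2q+1$ vanish, then $\mathcal R_n\ge c_0n^{-1/(4q+2)}$.*

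*Proof.* Let $M_0$ be the moment generating function of the uniform law on $\{-q,\dots,q\}$. By the Vandermonde determinant, there is a unique signed measure on these points whose generating function agrees with $M_0(\tau)\chi(\lambda\tau,x)$ through order $2q$. It has mass one and the form $\nu_0+x^\top\psi_0$.

As $\lambda\to0$, the measure $\nu_0$ tends to the uniform law and $\psi_0$ tends to zero. Fix a small $\lambda>0$. As in Section A.2, these measures are then the conditional laws of a private variable $V\sim\nu_0$, and $\mathbb EV=0$.

Take $\xi$ from Lemma 1, independent of everything else. On the block, consider the two models
$$
Y=\pm\vartheta\,(V+\lambda v^\top x_Z)+\xi/2,
$$
and set other outcomes to zero. Since $M_0$ is even, the variable in parentheses has vanishing odd conditional moments of order less than $2q+1$.

Let $\vartheta$ be a small multiple of $n^{-1/(4q+2)}$. By Lemma 1, the two sample laws are within total variation distance $1/2$. Their effects are $\pm\vartheta\lambda v^\top x_z$. Le Cam's two-point inequality completes the proof (Tsybakov 2009, Chapter 2). ∎

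### B.3. Lower Bounds in Theorem 2

**Part (a).** The two models in Section A.2 have exponential tails. Condition $V$ on $|V|\le C\log n$, and recenter $\gamma$ and $\epsilon$. For large $C$, this changes the law of one observation by $O(n^{-2})$ in total variation, and changes $\mu$ by $o(1)$. Divide all outcomes by $2C\log n$. For large $n$, they lie in $[-1,1]$, and the effects differ by order $1/\log n$. Apply the two-point inequality.

**Part (c).** Apply Lemma 2 with $q=1$ and $\chi=1-\tau v^\top x$.

**Part (d).** Start with $2k+1$ base nodes: the origin and the positive and negative coordinate vectors. Let $v$ have distinct positive entries, and put $\Delta(x)=v^\top x$. The functions $1,x_j,\Delta x_j$ form a basis on these nodes. This remains true for nearby nodes and nearby $v$.

We seek
$$
P=1+\sum_{i=1}^{q-1}\tau^{2i}P_i(x),\qquad Q=\tau\Delta+\sum_{i=1}^{q-1}\tau^{2i+1}Q_i(x),
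$$
with $P_i$ linear and $Q_i$ affine, such that at every node
$$
P\tanh(\tau\Delta)-Q=O(\tau^{2q+1}). \tag{11}
$$
Then $\chi=P-Q$ satisfies Lemma 2, since the odd part of $e^{\tau\Delta}\chi$ is $P\sinh(\tau\Delta)-Q\cosh(\tau\Delta)$.

The coefficient of $\tau^{2i+1}$ in (11) is $\Delta P_i-Q_i$ plus terms determined at earlier orders. Hence the base nodes determine $P$ and $Q$ uniquely, as smooth functions of those nodes and of $v$. At the unperturbed base nodes, $P=1$ and $Q$ is the truncation of $\sum_jx_j\tanh(\tau v_j)$. All odd Taylor coefficients of $\tanh$ are nonzero, so (11) at an additional node $y$ becomes
$$
(v^\top y)^{2i+1}-\sum_jy_jv_j^{2i+1}=0,\qquad i=1,\dots,q-1. \tag{12}
$$

There are $e=N-2k-1$ additional nodes, and $e(q-1)\le k-1$. Choose disjoint sets $E_1,\dots,E_e\subset\{2,\dots,k\}$ of size $q-1$, and a number $\delta>\max_jv_j$. Let the $l$th additional node be supported on $\{1\}\cup E_l$ and solve
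$$
\sum_jy_jv_j^{2i+1}=\delta^{2i+1},\qquad i=0,\dots,q-1.
$$
Lagrange interpolation at the points $v_j^2$ gives a unique solution, with all $q$ coordinates nonzero. It satisfies (12).

The Jacobian of the $e(q-1)$ equations (12) with respect to $(v_j)_{j\in\bigcup_lE_l}$ is block diagonal. Its blocks have entries
$$
(2i+1)\,y_j\,(\delta^{2i}-v_j^{2i}),
$$
and are nonsingular by the Vandermonde determinant. By the implicit function theorem, every nearby configuration of all $N$ nodes admits a $v$ for which (11) holds. Lemma 2 finishes the proof. ∎

## Appendix C. Proofs for Multi-Stage Game

### C.1. A Local Regression Lemma

Write $\|\cdot\|$ for the supremum norm on a filled cube $I$ of side $h$.

**Lemma 3.** *Let $m\in\{1,3\}$, and let $f$ have bounded $\alpha$-Hölder norm on $I$. Given the states, suppose that the responses are independent and bounded, and that $|\mathbb E[U\mid S]-f(S)^m|\le\beta$. With probability at least $1-n^{-4}$,*
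$$
\|\mathrm{Fit}_m(U)-f\|\le C\Big(h^\alpha+\big(\beta+\sqrt{\log n/K}\big)^{1/m}\Big).
$$

*Proof.* By the choice of $G$, every polynomial $g$ of degree at most $2\ell$ satisfies
$$
\mathbb E_Ig^2\ge\|g\|^2/(4G^d). \tag{13}
$$
Let $P$ be a Taylor polynomial of $f$, so that $\|f-P\|\le Ch^\alpha$. Put $g=\mathrm{Fit}_m(U)-P$ and $\omega=\beta+\sqrt{\log n/K}$.

Apply Hoeffding's inequality to each monomial in the rescaled coordinates of $I$. Together with the first-order condition, this gives, with the stated probability,
$$
\mathbb E_I\big[((P+g)^m-P^m)g\big]=\mathbb E_I[(U-P^m)g]\le C\|g\|\,(\omega+\|f^m-P^m\|).
$$
For $m=1$, (13) proves the claim.

For $m=3$, the left side equals
$$
\mathbb E_I[g^2(g^2+3gP+3P^2)]\ge\tfrac16\mathbb E_I[g^4+(gP)^2]\ge c_0\|g\|^2(\|g\|^2+\|P\|^2).
$$
Here we used (13) and $\|gP\|\ge c_0\|g\|\|P\|$. The latter follows by compactness, since a product of nonzero polynomials is nonzero.

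Also $\|f^3-P^3\|\le Ch^\alpha(\|P\|^2+h^{2\alpha})$. Therefore
$$
\|g\|^3+\|g\|\|P\|^2\le C_1(\omega+h^\alpha\|P\|^2+h^{3\alpha})
$$
for a constant $C_1$. Either $\|g\|\le C_1h^\alpha$, or we may drop the terms containing $P$ and obtain $\|g\|^3\le C_1(\omega+h^{3\alpha})$. ∎

### C.2. Proof of Theorem 3

Regret is at most $T$, so we may assume that $n$ is large and $T\delta_n\le1$. The ratio $K/\log n$ has order $u_n^{-2}$ for $D_1$, order $\delta_n^{-6}$ for $D_2$, and order $\delta_n^{-6}/T$ for the other folds. There are $O(n^2)$ fits and cubes in total. A union bound therefore makes all the following statements hold with probability at least $1-1/n$.

**Step 1: moments and coverage.** Lemma 3 gives $\|\hat\theta-\theta_t\|\le Cu_n$ on filled fine cubes. The set $\Theta_{\eta/2}$ is compact, and the rational functions used by the algorithm are smooth on a fixed neighborhood of it. On a trusted cube, that neighborhood contains the segment from $\hat\theta(s)$ to $\theta_t(s)$.

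If $(s,a)$ is covered, its coarse cube lies within distance $\eta$ of $s$. Chernoff's inequality shows that all required cubes are filled, because $K/\log n\to\infty$. The bound on $\hat\theta$ then shows that the cube is trusted.

**Step 2: structural functions.** On a trusted cube, $c(s)$ is the slope of $\bar y_z-\mu_z$ as a function of $x_z$. It is thus a smooth function of $\theta_t(s)$ and $\mu_t(s,\cdot)$. Assumption 1(b), applied to the coordinate functions, shows that $\mu_t$ is $\alpha$-Hölder. Hence so is $c$.

Condition on $D_1$. By Taylor's theorem and (7), the response defining $\hat c$ has conditional mean $c(s)^3+O(u_n^2)$. The condition $\alpha\ge d/6$ gives $u_n^2\le\delta_n^3$. Lemma 3 with $m=3$ yields
$$
\|\hat c-c\|+\|\hat\mu_z-\mu_z\|\le C\delta_n.
$$

**Step 3: Bellman errors.** Condition on all folds except $D_{2+t}$. Then $F_{t,a}$ is fixed. Define
$$
\mathcal B_t(s,a,b)=\mathbb E[F_{t,a}(\mu_t(s,a,b)+\epsilon_t(s,a,V_t))\mid S_t=s].
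$$
With the true $\theta_t$ and $\mu_t$, the response in (8) would have conditional mean
$$
\sum_z\lambda_z\int F_{t,a}(\mu_{(a,b)}+y)\,(\nu+x_z^\top\psi)(dy)=\mathcal B_t(s,a,b).
$$
This uses (7) and (3), which holds equally for vector outcomes.

Estimating the weights changes this mean by $O(Tu_n)$. Estimating the shifts changes its reward part by $O(\delta_n)$ and, by Assumption 1(c), its continuation part by $O(T\delta_n)$. Assumption 1(b) gives $\mathcal B_t/T\in\mathcal H$.

Apply Lemma 3 with $m=1$ to the responses divided by $T$, noting that $\sqrt T\delta_n^3\le\delta_n$. On trusted cubes, we obtain
$$
|\hat Q_t-\mathcal B_t|\le\omega:=CT\delta_n.
$$
On other cubes, $\hat Q_t=0\le\mathcal B_t$.

**Step 4: regret.** Let $M_t=\max_a\hat Q_t(S_t,a,A_{t-1})$. Under any deployed policy, the conditional mean of $R_t+M_{t+1}$, given the history and $A_t$, is $\mathcal B_t(S_t,Z_t)$.

Under $\hat\pi$, we have $M_t\le\mathcal B_t+\omega$. Summing gives $J(\hat\pi)\ge\mathbb EM_1-T\omega$.

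Under $\pi$, let $t^*$ be the first uncovered step, or $T+1$ if there is none. For $t<t^*$, we have $M_t\ge\mathcal B_t-\omega$. Summing and using $M_{t^*}\ge0$ gives
$$
\mathbb E_\pi\sum_{t<t^*}R_t\le\mathbb EM_1+T\omega.
$$
The remaining rewards contribute at most $T\,\mathbb P_\pi(t^*\le T)$. Subtracting the two bounds proves the theorem. ∎

### C.3. Proof of Theorem 4

Let the states be independent and uniform. At each step, the private variable consists of the next state, a random sign $v_t$, and a variable $\xi_t$ as in Lemma 1 with $r\ge\max(6,\ell+2)$, all independent.

Label two of the mover's actions $0$ and $1$. For a small fixed $\lambda>0$, add $\lambda\phi_1(b)v_t$ to $p(1\mid b)$ and subtract it from $p(0\mid b)$. Put $\bar v_z=\mathbb E[v_t\mid Z_t=z]$. This is positive when the current action is $1$, negative when it is $0$, and zero otherwise. Define
$$
R_t=\tfrac12+f_t(S_t)(v_t-\bar v_{Z_t})+\xi_t/4.
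$$

Set $f_t=0$ for even $t$. For odd $t$, partition the state space into cubes of side $h=\lceil n^{1/(6\alpha+d)}\rceil^{-1}$, and let
$$
f_t=\vartheta h^\alpha\sum_j\sigma_{tj}g_j,\qquad\sigma_{tj}\in\{-1,1\}.
$$
Here $g_j$ is a fixed nonnegative smooth bump, rescaled to have support inside cube $j$, and $\vartheta>0$ is a small constant.

The functions in Assumption 1(a)–(b) have the form $\Gamma(f_t(s))$, where $\Gamma$ takes values in $[0,1]$ and has uniformly bounded derivatives through order $\ell+1$. For (b), this follows by differentiating the density of $\xi_t$. They therefore belong to $\mathcal H$ for small $\vartheta$. Assumption 1(c) holds for the uniform law, and rewards lie in $[0,1]$.

Flipping $\sigma_{tj}$ changes only the conditional law of $R_t$ given $(S_t,Z_t)$, and only on cube $j$. By Lemma 1 with $q=1$, the squared Hellinger distance between the two datasets is at most
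$$
Cnh^d(\vartheta h^\alpha)^6\le C\vartheta^6.
$$
Their total variation distance is thus at most $1/2$ for small $\vartheta$.

Under deployment, the mean reward is $\frac12-f_t(s)\bar v_{(a,b)}$. Alice's best action is $0$ when $f_t(s)>0$ and $1$ when $f_t(s)<0$. Any other action loses at least $c_0|f_t(s)|$. These losses add over steps, because states are uncontrolled and Bob's rewards do not depend on either move.

Given the dataset, Alice's deployed action at step $t$, at a state drawn proportionally to $g_j$, is a randomized test of $\sigma_{tj}$. Indeed, the preceding deployed history does not depend on that sign. Averaged over all signs, the test errs with probability at least $1/4$. Summing over cubes and over the $H$ odd steps, as in Assouad's method, gives average regret at least $c_0Hh^\alpha$. Some choice of signs has at least this regret. ∎

## References

D'Haultfœuille X, Maurel A (2013) Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

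Fu Z, Qi Z, Yang Z, Wang Z, Wang L (2022a) Offline reinforcement learning for human-guided human-machine interaction with private information. arXiv:2212.12167.

Fu Z, Qi Z, Wang Z, Yang Z, Xu Y, Kosorok MR (2022b) Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.

Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Jin Y, Yang Z, Wang Z (2021) Is pessimism provably efficient for offline RL? *ICML*.

Kang H, Guo Z, Liu Z, Small D (2024) Identification and inference with invalid instruments. arXiv:2407.19558.

Kennedy EH (2023) Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17.

Lee LF, Chesher A (1986) Specification testing when score test statistics are identically zero. *Journal of Econometrics* 31.

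Lewbel A (2012) Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30.

Lewbel A, Schennach SM, Zhang L (2024) Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics* 42.

Liao L, Fu Z, Yang Z, Wang Y, Kolar M, Wang Z (2021) Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.

Liu J, Park C, Richardson D, Tchetgen Tchetgen EJ (2026) The multiplicative quasi-instrumental variable model. arXiv:2605.03911.

Loh I (2019) Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Rotnitzky A, Cox DR, Bottai M, Robins J (2000) Likelihood-based inference with singular information matrix. *Bernoulli* 6.

Saengkyongam S, Henckel L, Pfister N, Peters J (2022) Exploiting independent instruments: Identification and distribution generalization. arXiv:2202.01864.

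Sun B, Cui Y, Tchetgen Tchetgen EJ (2019) Selective machine learning of the average treatment effect with an invalid instrumental variable. arXiv:1907.11882.

Tchetgen Tchetgen EJ, Sun B, Walter S (2021) The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36.

Tian X, Zhi N (2026) Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Wang L, Tchetgen Tchetgen EJ (2018) Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B* 80.
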